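\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\ch}{\mathrm{ch}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Sampling as optimization plus noise: \\
The limits of splitting the Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study samplers that alternate deterministic first-order optimization steps with the heat flow.
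We allow any schedule of step sizes and noise levels, and any number of explicit or implicit gradient evaluations between two additions of noise.
We show that after $N$ additions of noise, every such sampler has error $\tilde\Omega(N^{-2})$ on some analytic, well-conditioned target in the plane, provided it amplifies gradient errors by at most a polylogarithmic factor.
With only gradient steps, or only proximal steps, the error is $\tilde\Omega(N^{-1})$.
The symmetrized and the unadjusted Langevin algorithms attain these two rates.
In particular, no fixed composition of these steps is consistent or has bias of order greater than two, which answers a question of Wibisono (2018) for such compositions.
In dimension $n$, a single product target forces $\tilde\Omega(n^{1/4})$ and $\tilde\Omega(n^{1/2})$ steps, respectively.
We also show that noisy gradient descent needs $\tilde\Omega(n^{1/3})$ steps even if its stable step sizes, noise levels, and rejections are chosen with full knowledge of the target and of the noise.
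\end{abstract}

\section{Introduction}

We study how accurately one can sample from a measure $\nu \propto e^{-f}$ on $\R^n$ by alternating two operations: a deterministic optimization step for $f$, and the addition of fresh Gaussian noise.
We follow the point of view of~\citet{W18}.
The Langevin dynamics is the Wasserstein gradient flow of relative entropy~\citep{JKO98}, which splits into a potential term and an entropy term.
The usual optimization methods for the potential term can be run on a single sample, while for the entropy term we have the heat flow.
A gradient step followed by the heat flow gives the unadjusted Langevin algorithm (ULA), whose bias has order one in the step size.
Wibisono added a proximal step to obtain the symmetrized Langevin algorithm (SLA), designed to have bias of order two.
He suggested that two might be the limit, because the classical route to higher order reverses the heat flow, but left open that the special structure of entropy allows more.
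This leads to our question:
\begin{center}
{\em
Can {\bf any} way of interleaving optimization steps with the heat flow \\
remove the bias, or reduce it beyond order two?
}
\end{center}

There are reasons to expect that it can.
The classical order barrier~\citep{Sh89,Su91,GK96,BC05} is about approximating a flow by a fixed composition of exact subflows.
A sampler has an easier task, since it needs to get only one measure right, and its order for that measure can exceed its order for the flow~\citep{LM13,AVZ14}.
Indeed, SLA has no bias at all on Gaussian targets.
A sampler also has more freedom.
It need not follow the gradient flow, take small steps, or repeat the same step, and in optimization a schedule of step sizes is by itself enough to accelerate gradient descent~\citep{AP25}.

We show that the answer is no.
We call an algorithm a {\em splitting sampler} if each of its rounds consists of a heat step followed by an arbitrary Runge--Kutta map for $\nabla f$.
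This includes any composition of forward and backward steps, with step sizes of either sign.
We charge only for the number $N$ of rounds.
The one other parameter is the {\em sensitivity} $\Lambda$, the factor by which the sampler amplifies gradient errors on the standard Gaussian.
It is at most $5$ for every schedule of stable forward and backward steps.
Our main result, Theorem~\ref{Thm:Main}, is that the error is at least of order $(\Lambda N)^{-2}$, up to logarithms, on some smooth target in the plane.
If all steps are forward, or all are backward, then the factor $N^{-2}$ becomes $N^{-1}$.
Thus, with bounded sensitivity, no schedule improves the exponent of ULA, and no optimization subroutine improves the exponent of SLA.

These barriers become polynomial lower bounds in the dimension; see Table~\ref{Tab:Main}.
Such bounds cannot hold for all first-order algorithms, because well-conditioned targets can be sampled with $n^{o(1)}$ queries~\citep{OAI26}; see~\citet{CDLLN23} and~\citet{ZS26} for general lower bounds.
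Polynomial lower bounds are known for particular algorithms with a constant step size, including ULA~\citep{LZT22}, the Heun method~\citep{CCLZ26}, and the Metropolis-adjusted Langevin algorithm (MALA)~\citep{CLA21,LST21b}.
Some of these have larger exponents than ours, on rougher targets.
Our bounds hold for all schedules at once, on one smooth target, and they extend to adaptive rules.
In particular, the exponent $\frac13$ that~\citet{RR98} found for MALA on smooth product targets is a lower bound for every rule that chooses stable step sizes and rejections in noisy gradient descent.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
Steps for $f$ & Error in $\R^2$ & Rounds in $\R^n$, fixed & Rounds in $\R^n$, adaptive \\
\hline
All forward, or all backward & $N^{-1}$ & $n^{1/2}$ & $n^{1/3}$ \\
General & $N^{-2}$ & $n^{1/4}$ & $n^{1/5}$
\end{tabular}
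\caption{\footnotesize Our lower bounds for bounded sensitivity, up to logarithms.
The last two columns are for constant error, and the last entry is for mixtures of forward and backward steps.
The first two columns are tight in Wasserstein distance.}
\label{Tab:Main}
\end{table}

The proof perturbs the Gaussian by two cosines and examines their joint effect on the covariance of the output.
A splitting sampler carries only one vector from round to round, and we show that this forces an exact algebraic relation on that effect.
As a result, a fixed linear combination of the errors of the sampler dominates a square: the squared distance between a step function with $N$ jumps and a given smooth curve.
Sign-definite quadratic terms also lie behind the classical barrier, as explained by~\citet{BLM24}, and the final estimate for step functions is the one behind the pathwise lower bound of~\citet{CC80}.
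Cosine perturbations were used as hard instances for MALA by~\citet{CLA21}.
What is new here is the relation that lets the law of the final iterate alone control this square, with no expansion in the step size.

Our results concern this class of samplers, and other operations do remove the bias.
The Forward-Backward method converges exponentially fast if the proximal step for entropy is available~\citep{SKL20}.
So does the proximal sampler, which replaces the optimization step by a sampling subroutine~\citep{LST21a,CCSW22,CCDR26}.
So does ideal Hamiltonian Monte Carlo~\citep{CV22}, which applies a deterministic map to the pair formed by the iterate and the noise, where a splitting sampler sees only their sum.
Our results show that some such addition is necessary for exponential convergence at polynomial sensitivity.

\section{Sampling by alternating optimization and the heat flow}
\label{Sec:Samp}

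We write $W_2$ for the Wasserstein distance and $\TV$ for the total variation distance.
The letter $C$ denotes an absolute constant that may change from line to line, and $\tilde\Omega, \tilde\Theta$ hide logarithmic factors.

Our targets are small perturbations of the standard Gaussian.
Let $\F$ be the set of functions on $\R^2$ of the form
\begin{align}\label{Eq:Family}
f(x) = \tfrac12 \|x\|^2 + g(x), \qquad g(x) = \theta_1 \cos\langle \xi,x\rangle + \theta_2 \cos\langle \eta,x\rangle,
\end{align}
where $|\theta_1|,|\theta_2| \le \frac1{20}$ and $\|\xi\|^2,\|\eta\|^2 \le 2$.
Each $f \in \F$ is analytic, is minimized at the origin, and satisfies $\frac45 I \preceq \nabla^2 f \preceq L I$ with $L = \frac65$.
In particular, $\nu \propto e^{-f}$ satisfies the logarithmic Sobolev inequality.
In higher dimension we use products of these measures.

\subsection{Splitting samplers}

An {\em optimization step} is a map $T(y) = X_0$ defined by equations
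\begin{align}\label{Eq:RK}
X_i = \gamma_i \, y - \sum_{j=1}^q a_{ij} \nabla f(X_j), \qquad 0 \le i \le q.
\end{align}
We call $X_1,\dots,X_q$ the {\em stages}.
Their number is arbitrary, and the coefficients $\gamma_i, a_{ij}$ are arbitrary real numbers fixed before $f$ is chosen.
We require only that $I + (a_{ij})_{1 \le i,j \le q}$ is invertible, so that the step is well defined for the standard Gaussian.\footnote{For our targets, \eqref{Eq:RK} has a solution by Brouwer's theorem, since $\nabla g$ is bounded.
If there are several, any measurable choice may be made.
The solution is unique wherever we use it.}
Runge--Kutta methods are the case $\gamma_i = 1$.
Other values of $\gamma_i$ let the sampler exploit the Gaussian part of $f$ exactly.
A composition of optimization steps is again an optimization step.

A {\em splitting sampler with $N$ rounds} starts at $x_0 = 0$ and runs
\begin{align}\label{Eq:Split}
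x_t = T_t\big(x_{t-1} + \sqrt{2b_t}\, z_t\big), \qquad 1 \le t \le N.
\end{align}
Here $T_t$ is any optimization step, $b_t \ge 0$ is any duration for the heat flow, and the $z_t \sim \N(0,I)$ are independent.
The first round can be used to draw a Gaussian initial point.
We write $\rho_N$ for the law of $x_N$.

\begin{example}[Forward and backward steps.]
The forward step $I - a\nabla f$ and the backward step $(I + a\nabla f)^{-1}$ each have one stage.
We call a sampler {\em one-sided} if every $T_t$ is a single forward step, or every $T_t$ is a single backward step.
These are ULA and its proximal version~\citep{B18}, with arbitrary and unrelated schedules for the step sizes and the noise.
\end{example}

\begin{example}[SLA.]
An iteration of SLA consists of a forward step of size $\epsilon$, the heat flow for time $2\epsilon$, and a backward step of size $\epsilon$.
Merging each backward step with the next forward step, we see that $k$ iterations form a splitting sampler with $k+1$ rounds.
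\end{example}

Throughout, we let $p = 1$ for a one-sided sampler and $p = 2$ for a general one.

\subsubsection{Sensitivity}

Number the stages of all rounds together as $X_1,\dots,X_Q$, and let $X_0 = x_N$ be the output.
Substituting $\nabla f(x) = x + \nabla g(x)$ and solving the linear part, we can write the whole sampler as
\begin{align}\label{Eq:K}
X_i = G_i - \sum_{j=1}^Q K_{ij} \nabla g(X_j), \qquad 0 \le i \le Q.
\end{align}
Here $G_i$ is the value of $X_i$ when the target is the standard Gaussian.
The scalars $K_{ij}$ depend only on the coefficients, and $K_{ij} = 0$ if stage $j$ lies in a later round than stage $i$.
We say the sampler has {\em sensitivity at most $\Lambda$}, where $\Lambda \ge 1$, if
$$\sum_{j=1}^Q |K_{ij}| \le \Lambda \qquad \text{for all } 0 \le i \le Q.$$
Equivalently, on the standard Gaussian, errors of norm at most $1$ in the gradients move each stage and the output by at most $\Lambda$.

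\begin{example}[Stable step sizes.]\label{Ex:Stable}
A forward step changes the row sum $\ell$ of the current iterate to $|1-a|\,\ell + |a|$, a backward step changes it to $(\ell+|a|)/|1+a|$, and a heat step leaves it unchanged.
Hence any sampler built from forward steps with $0 \le a \le \frac2L = \frac53$ and backward steps with $a \ge 0$ has sensitivity at most $5$.
\end{example}

\subsection{The barriers at orders one and two}

The following is our main result.
We prove it in~$\S\ref{Sec:Resp}$.

\begin{theorem}\label{Thm:Main}
For every splitting sampler with $N$ rounds and sensitivity at most $\Lambda$, there is $f \in \F$ such that
$$\min\big\{W_2(\rho_N,\nu),\, \TV(\rho_N,\nu)\big\} \,\ge\, \frac{1}{C \Lambda^2 N^p \log^C(3N\Lambda)}.$$
\end{theorem}

In particular, an error exponentially small in $N$ requires a sensitivity exponentially large in $N$.
The bound does not involve the number of stages, and neither does the finite list of targets and test functions that witnesses it.
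It therefore passes to limits, so we may also allow the exact gradient flow of $f$ in Example~\ref{Ex:Stable}.

Both exponents are attained with a constant step size.
For ULA this is known~\citep{DK19}.
On $\F$, all three cases below follow from a routine expansion, which we include in Appendix~\ref{App:Upper}.

\begin{lemma}\label{Lem:Upper}
Let $f \in \F$ and $0 < \epsilon \le 1/C$.
After $k$ iterations from the origin, the Wasserstein error is at most $2(1-\frac{\epsilon}{2})^k + C\epsilon^p$, where $p = 1$ for ULA and its proximal version, and $p = 2$ for SLA.
\end{lemma}

With $\epsilon = 4(\log k)/k$, the error is $O((\log k/k)^p)$.
So for sensitivity at most $5$, the best worst-case error on $\F$ is $\tilde\Theta(N^{-1})$ among one-sided samplers and $\tilde\Theta(N^{-2})$ among all splitting samplers.

\subsubsection{The bias of a repeated iteration}

An {\em iteration} is a fixed finite sequence of rounds that we repeat.
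On the standard Gaussian it takes the form $x \mapsto rx + \text{noise}$ for a scalar $r$, and it forgets its initial point only if $|r| < 1$.
For iterations we need no assumption on the sensitivity; see Appendix~\ref{App:Bias}.

\begin{corollary}\label{Cor:Bias}
\begin{enumerate}
\item No iteration with $|r| < 1$ leaves $\nu$ stationary for every $f \in \F$.
\item Fix $s \ge 1$.
For each $\epsilon > 0$, consider an iteration with at most $s$ rounds and at most $s$ stages, with $\gamma_i = 1$ and $|a_{ij}| \le s\epsilon$ in every round, whose weights $a_{0j}$ add up over all rounds to at least $\epsilon/s$.
For all small $\epsilon$, there is $f \in \F$ for which this iteration has a unique stationary measure $\nu_\epsilon$ with finite second moment, and
$$W_2(\nu_\epsilon,\nu) \ge \frac{\epsilon^2}{\log^C(1/\epsilon)}.$$
\end{enumerate}
\end{corollary}

Thus the bias is never $O(\epsilon^{2+c})$ uniformly on $\F$, for any $c > 0$.
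This holds even if some of the steps for $f$ are negative, and even if the iteration does not approximate the Langevin dynamics.

\subsection{Dependence on the dimension}

In Theorem~\ref{Thm:Main} the target is chosen after the sampler.
In high dimension one target suffices, so the schedule may be tuned to it; see Appendix~\ref{App:Dim}.

\begin{theorem}\label{Thm:Dim}
For every large $n$ there is a measure $\nu_n$ on $\R^n$, a product of targets from $\F$ and standard Gaussians, with the following property.
Every splitting sampler with $N$ rounds and sensitivity at most $\Lambda \le n/N$ satisfies
$$W_2(\rho_N,\nu_n) \ge \frac{\sqrt n}{\Lambda^2 N^p \log^C n}.$$
If $\Lambda^2 N^p \le \sqrt n/\log^C n$, then also $\TV(\rho_N,\nu_n) \ge 0.9$.
\end{theorem}

The squared Wasserstein distance is additive over products, so Lemma~\ref{Lem:Upper} matches the first bound.
For sensitivity at most $5$ and $n^{-1/2} \le \delta \le 1$, reaching $W_2(\rho_N,\nu_n) \le \delta$ takes $\tilde\Theta(\sqrt n/\delta)$ rounds with a one-sided sampler, and $\tilde\Theta(n^{1/4}/\sqrt\delta)$ rounds with a general one.

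\subsection{Adaptive step sizes and the Metropolis correction}

Many algorithms choose their coefficients as they run.
Line search, gradient clipping, and taming choose the step size from the current gradient.
The Metropolis correction looks at the proposal, and on rejection it replaces both the step size and the noise level by zero.
The next result covers all such rules, and even rules that see the future; see Appendix~\ref{App:Adapt}.

\begin{theorem}\label{Thm:Adapt}
Run~\eqref{Eq:Split} on the target $\nu_n$, for large $n$, where each $T_t$ is a forward or backward step of size $a_t \in [0,\frac2L]$, and $b_t \in [0,1]$.
Let the types of the steps and the numbers $a_t, b_t$ be arbitrary measurable functions of $z_1,\dots,z_N$ and of additional randomness.
Then $\TV(\rho_N,\nu_n) \ge 0.9$ in each of the following cases:
\begin{enumerate}
\item all steps have the same type and $N \le n^{1/3}/\log^C n$;
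\item $N \le n^{1/5}/\log^C n$.
\end{enumerate}
\end{theorem}

\section{The response of a splitting sampler near the Gaussian}
\label{Sec:Resp}

Since SLA is consistent for every Gaussian, the obstruction must come from the nonlinearity of $\nabla f$.
We find it in the coefficient of $\theta_1\theta_2$ in the covariance of the output.

Fix a sampler, written as in~\eqref{Eq:K}.
The vectors $G_i$ are centered and jointly Gaussian, with $\E[G_iG_j^\top] = c_{ij} I$ for some scalars $c_{ij}$.
We abbreviate
$$\sigma^2 = c_{00}, \qquad c_i = c_{0i}, \qquad k_i = K_{0i}.$$
From now on, sums over $i$ and $j$ run over the stages $1,\dots,Q$.

\subsection{The Markov relation}

The fact that the sampler carries only one vector gives the following relation.

\begin{lemma}\label{Lem:Markov}
If stage $j$ does not lie in a later round than stage $i$, then $c_{ii}\, c_j = c_{ij}\, c_i$.
In particular, this holds whenever $K_{ij} \neq 0$.
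\end{lemma}
\begin{proof}
On the Gaussian target, let $Y$ be the input of the optimization step that contains stage $i$.
Then $G_i = rY$ and $G_0 = PY + Y'$ for scalars $r,P$, where $Y'$ depends only on later noise and so is independent of $(Y,G_j)$.
Write $\E[YY^\top] = \alpha I$ and $\E[YG_j^\top] = \beta I$.
Both sides equal $r^2 P \alpha\beta$.
\end{proof}

\subsection{Four numbers determined by the law of the output}

Let $\tau_i = e^{(1-c_{ii})/2}$ and $\mu_i = k_i c_{ii} \tau_i$.
When $\sigma > 0$, define
\begin{align*}
\ell_1 &= \frac1\sigma \sum_i \mu_i c_i c_{ii}, &
M &= \sum_{i,j} \mu_i \mu_j c_{ij}^3, \\
\ell_3 &= \frac1{\sigma^3} \sum_i \mu_i c_i^3, &
D &= \sum_{i,j} k_i K_{ij}\, c_i\, c_{jj}\, c_{ij}^3\, \tau_i \tau_j.
\end{align*}
These numbers describe the inner workings of the sampler.
Nevertheless, we can read them off from its output on a short list of targets.

For an integer $m \ge 6$, let $\Gamma_m = \{\frac12\cos\frac{(2l-1)\pi}{2m} : 1 \le l \le m\}$ be the Chebyshev nodes of $[-\frac12,\frac12]$.
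We parameterize the frequencies in~\eqref{Eq:Family} by
$$\xi = \big(\sqrt u,\,0\big), \qquad \eta = \big(w/\sqrt u,\, \sqrt{v - w^2/u}\big),$$
so that $u = \|\xi\|^2$, $v = \|\eta\|^2$, and $w = \langle\xi,\eta\rangle$.
Let $\F_{m,\Lambda} \subset \F$ consist of the at most $(m+1)^5$ targets with
$$\theta_1,\theta_2 \in \tfrac{1}{20\Lambda}\big(\Gamma_m \cup \{0\}\big), \qquad u-1,\; v-1,\; w \in \tfrac14 \Gamma_m.$$
Write $x = (x^{(1)},x^{(2)})$, and let $\Pi$ be the projection onto the centered ball of radius $R = 10\sqrt m$.
Let $\Phi_m$ consist of $\cos x^{(1)}$ and the four functions $h(\Pi x)/(4R^4)$, where $h$ is a monomial of degree two or $h = (x^{(1)})^4$.
These five functions are $1$-Lipschitz and bounded by $1$.
Define the error of the sampler on these tests by
$$\delta_m = \max_{f \in \F_{m,\Lambda}} \; \max_{\phi \in \Phi_m} \big| \E[\phi(x_N)] - \E_\nu[\phi] \big|.$$

\begin{lemma}\label{Lem:Pin}
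Suppose the sensitivity is at most $\Lambda$ and $\delta_m \le \frac1{10}$.
Then $\frac12 \le \sigma \le \frac32$, and
$$\big|\ell_1 - \tfrac12\big| + \big|\ell_3 - \tfrac14\big| + \big|M - \tfrac14\big| + \big|D - \tfrac18\big| \,\le\, C m^C \Lambda^2 \big(\delta_m + 2^{-m}\big).$$
\end{lemma}

The proof is in Appendix~\ref{App:Pin}.
The numbers $\ell_1,\ell_3$ come from the first-order response in $\theta$.
One component of the second-order response gives $D$.
Another gives $M$ plus an extra sum, and Lemma~\ref{Lem:Markov} shows that this sum is exactly $6D$.

\subsection{A sum of squares}

A finite number of rounds cannot produce the four values in Lemma~\ref{Lem:Pin}.
The next inequalities hold for all coefficients, whatever the sensitivity; see Appendix~\ref{App:Gap}.

\begin{lemma}\label{Lem:Gap}
Every splitting sampler with $N$ rounds and $\sigma > 0$ satisfies
\begin{align}\label{Eq:Gap2}
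M - \tfrac32 \ell_1 + \ell_3 + \tfrac14 \,\ge\, \frac{1}{512 (N+1)^2}.
\end{align}
If it is one-sided, then it also satisfies
\begin{align}\label{Eq:Gap1}
|M - 2D| \,\ge\, \frac{\ell_1^2}{N}.
\end{align}
\end{lemma}

Both left-hand sides vanish at $(\ell_1,\ell_3,M,D) = (\frac12,\frac14,\frac14,\frac18)$.
The following example is not used in the proofs, but it explains these values.

\begin{example}[The Langevin dynamics.]
Regard the stationary Langevin dynamics as a sampler with a continuum of stages.
The stage at time $t$ before the end has variance $1$, correlation $s = e^{-t}$ with the output, and weight $e^{-t}dt$.
So the weights form the uniform measure on $s \in (0,1)$, and
$$\ell_1 = \int_0^1 s\,ds = \frac12, \quad \ell_3 = \int_0^1 s^3\,ds = \frac14, \quad M = 2D = \int_0^1\!\!\int_0^1 \frac{\min(s,s')^3}{\max(s,s')^3}\,ds\,ds' = \frac14.$$
The proof of~\eqref{Eq:Gap2} shows that, given $\ell_1$ and $\ell_3$, the uniform measure minimizes $M$.
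An accurate sampler must therefore imitate the uniform measure, but it has only $N$ atoms with which to do so.
\end{example}

\subsection{Proof of Theorem~\ref{Thm:Main}}

We prove a more precise statement, which we also use for the other results in~$\S\ref{Sec:Samp}$.

\begin{proposition}\label{Prop:Main}
There is an absolute constant $C_0$ such that, for $m \ge C_0 \log(3N\Lambda)$, every splitting sampler with $N$ rounds and sensitivity at most $\Lambda$ has
$\delta_m \ge (C m^C \Lambda^2 N^p)^{-1}$.
\end{proposition}
\begin{proof}
We may assume $\delta_m \le \frac1{10}$.
We claim that
\begin{align}\label{Eq:Claim}
N^{-p} \le C m^C \Lambda^2 (\delta_m + 2^{-m}).
\end{align}
For $p = 2$, this follows from Lemma~\ref{Lem:Pin} and~\eqref{Eq:Gap2}.
For $p = 1$, it follows from Lemma~\ref{Lem:Pin} alone if $\ell_1 < \frac14$, and from Lemma~\ref{Lem:Pin} and~\eqref{Eq:Gap1} otherwise.
If $C_0$ is large enough, then $2^{-m/2} \le (N\Lambda)^{-2}$ and $Cm^C 2^{-m/2} \le \frac12$.
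The term $2^{-m}$ then contributes at most $\frac12 N^{-2}$ to the right side of~\eqref{Eq:Claim}.
\end{proof}

The test functions are $1$-Lipschitz and bounded by $1$.
So the target that attains $\delta_m$ has $W_2(\rho_N,\nu) \ge \delta_m$ and $\TV(\rho_N,\nu) \ge \delta_m/2$.
Taking $m = \lceil C_0\log(3N\Lambda) \rceil$ proves Theorem~\ref{Thm:Main}.

\section{Discussion and future work}

We have determined, up to logarithms, the accuracy that can be reached by composing first-order optimization steps with the heat flow at bounded sensitivity.
Forward steps alone or backward steps alone give order one.
Combining them gives order two, and no further optimization helps.
Schemes that keep a momentum or reuse a noise vector lie outside our class, and for them Lemma~\ref{Lem:Markov} can fail.
Schemes that use higher derivatives of $f$, as in~\citet{AVZ14}, also lie outside it.

We have not optimized the logarithms, and we have not proved upper bounds to match Theorem~\ref{Thm:Adapt}.
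Two further questions seem more important.
Sensitivity enters our proof when we pass from a Taylor coefficient in $\theta$ to an actual error, but Lemma~\ref{Lem:Gap} does not depend on it.

\begin{question}
Does a lower bound polynomial in $1/N$ hold with no bound on $\Lambda$, if the number of stages is polynomial in $N$?
\end{question}

Our targets are very smooth, which strengthens the lower bounds but limits the class on which they are tight.

\begin{question}
What is the best exponent of $n$ for splitting samplers when we assume only upper and lower bounds on $\nabla^2 f$?
By Theorem~\ref{Thm:Dim}, it is at least $\frac14$ at bounded sensitivity.
\end{question}

\newpage
\appendix

\section{Details for~$\S\ref{Sec:Samp}$}

\subsection{Proof of Lemma~\ref{Lem:Upper} (Rates of ULA and SLA)}
\label{App:Upper}

The three algorithms have the form
$$x' = (I + \beta\epsilon\nabla f)^{-1}\big(x - \alpha\epsilon\nabla f(x) + \sqrt{2p\epsilon}\,z\big), \qquad p = \alpha+\beta,$$
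with $(\alpha,\beta) = (1,0)$, $(0,1)$, or $(1,1)$.
For small $\epsilon$ and fixed $z$, this map is $(1-\frac\epsilon2)$-Lipschitz in $x$, so it contracts $W_2$ by the same factor.
The initial distance is $(\E_\nu\|x\|^2)^{1/2} \le 2$.
It thus suffices to show that $x \sim \nu$ gives $x' \sim \nu'$ with $W_2(\nu',\nu) \le C\epsilon^{p+1}$.

Let $\pi_s$ be the density of $(I+s\nabla f)_\#\nu$, and let
$$q_\epsilon = e^{p\epsilon\Delta}\pi_{-\alpha\epsilon} - \pi_{\beta\epsilon}.$$
This is the image of $\nu'-\nu$ under the bijection $I+\beta\epsilon\nabla f$.
We have $q_0 = 0$.
Since $\dot\pi_0 = -\nabla\cdot(\nu\nabla f) = \Delta\nu$, we also have $\dot q_0 = (p-\alpha-\beta)\Delta\nu = 0$.
For SLA, moreover,
$$\ddot q_0 = 4\Delta^2\nu - 4\Delta\dot\pi_0 + \ddot\pi_0 - \ddot\pi_0 = 0.$$

To bound the remainder, let $\psi_s = (I+s\nabla f)^{-1}$, so $\pi_s = \nu(\psi_s)\det\nabla\psi_s$.
The derivatives of $g$ of each order are bounded uniformly on $\F$.
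Hence, for small $|s|$, we have $\psi_s(y) = y/(1+s) + O(1)$, and each derivative of $\psi_s(y)$ in $(s,y)$ grows at most polynomially in $y$.
Therefore $\pi_s(y) \ge C^{-1}e^{-0.6\|y\|^2}$, and the derivatives of $\pi_s(y)$ of order at most six are bounded by $Ce^{-0.45\|y\|^2}$.
After the heat flow for a short time, they are bounded by $Ce^{-0.4\|y\|^2}$.
Taylor's theorem gives $|q_\epsilon(y)| \le C\epsilon^{p+1}e^{-0.4\|y\|^2}$, and so
$$\chi^2(\nu'\,\|\,\nu) = \int \frac{q_\epsilon^2}{\pi_{\beta\epsilon}} \le C\epsilon^{2p+2}.$$
Since $\nabla^2 f \succeq \frac45 I$, the Talagrand inequality~\citep{OV00} gives $W_2(\nu',\nu)^2 \le \frac52 \mathrm{KL}(\nu'\,\|\,\nu) \le \frac52\chi^2(\nu'\,\|\,\nu)$.
\hfill$\square$

\subsection{Proof of Corollary~\ref{Cor:Bias} (Bias of an iteration)}
\label{App:Bias}

Consider an iteration with $s$ rounds and $\lambda := 1-|r| > 0$.
Write one iteration started from $x$ in the form~\eqref{Eq:K}, where now $G_i = r_i x + \text{noise}$ and $r_0 = r$.
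Let $\kappa$ be the largest absolute row sum of its matrix $K$, and let $\bar r = \max\{1,\max_i|r_i|\}$.
After any number of iterations, the output has row sum at most $\kappa/\lambda$, and each stage has row sum at most $\kappa + \bar r\kappa/\lambda$.
So the sensitivity is always at most
$$\Lambda := \max\{1,\, 2\bar r\kappa/\lambda\}.$$

For $f \in \F_{m,\Lambda}$, the map $\nabla g$ is $\frac1{10\Lambda}$-Lipschitz.
With the noise fixed, the stages of one iteration are then $2\bar r$-Lipschitz in $x$.
Hence its output is Lipschitz with constant
$$|r| + \frac{2\bar r\kappa}{10\Lambda} \le 1 - \frac\lambda2.$$
Thus the iteration contracts $W_2$ and has a unique stationary measure $\tilde\nu$ with finite second moment.
After $k$ iterations from the origin, the triangle inequality gives
$$W_2(\rho_{sk},\nu) \le 2W_2(\tilde\nu,\nu) + 2e^{-k\lambda/2}.$$

Take $k = \lceil C_1\lambda^{-1}\log(3s\Lambda/\lambda)\rceil$, and apply Proposition~\ref{Prop:Main} with $N = sk$, $p=2$, and $m = \lceil C_0\log(3N\Lambda)\rceil$.
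If $C_1$ is a large absolute constant, then $2e^{-k\lambda/2}$ is less than half the resulting lower bound.
So for some $f \in \F_{m,\Lambda}$,
$$W_2(\tilde\nu,\nu) \ge \frac{\lambda^2}{Cs^2\Lambda^2\log^C(3s\Lambda/\lambda)} > 0.$$
This proves the first claim.

In the second claim, $r = 1 - \sum a_{0j} + O(\epsilon^2)$, where the sum is over all rounds.
Hence $\lambda = \Theta(\epsilon)$, $\kappa = O(\epsilon)$, $\bar r = O(1)$, and $\Lambda = O(1)$, with constants depending on $s$.
For small $\epsilon$, one more power of $\log(1/\epsilon)$ absorbs these constants.
\hfill$\square$

\subsection{Proof of Theorem~\ref{Thm:Dim} (One hard target)}
\label{App:Dim}

Let $m = \lceil C_0\log(6n)\rceil$, and let $\mathcal G$ be the union of the sets $\F_{m,\Lambda'}$ over all $\Lambda' \in \{1,2,4,\dots\}$ with $\Lambda' \le 2n$.
Its size $J$ is at most $\log^C n$.
Let $\nu_n$ be the product of $B = \lfloor n/(2J)\rfloor$ copies of each target in $\mathcal G$, with standard Gaussians in the remaining coordinates.

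Fix a sampler, and round $\Lambda$ up to a power of two $\Lambda'$.
By Proposition~\ref{Prop:Main}, there are $f_\ast \in \F_{m,\Lambda'}$ and $\phi_\ast \in \Phi_m$ on which the sampler in the plane has error at least
\begin{align}\label{Eq:delta}
\delta := \frac{1}{\Lambda^2N^p\log^{C_2} n},
\end{align}
where $C_2$ is an absolute constant.
The coefficients are scalars, so on $\nu_n$ the equations~\eqref{Eq:K} separate into blocks.
In the blocks of type $f_\ast$ they have a unique solution, by contraction.
These $B$ blocks of $x_N$ are therefore independent copies of the output in the plane.
Any coupling of $\rho_N$ and $\nu_n$ has squared cost at least $\delta^2$ in each of them.
So $W_2(\rho_N,\nu_n) \ge \sqrt B\,\delta$, which is the first claim.

For $f \in \mathcal G$ and $\phi \in \Phi_m$, let $Z_{f,\phi}(x)$ be the average of $\phi$ over the blocks of $x$ of type $f$, minus its mean under $\nu_n$.
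Let $Z = \max_{f,\phi}|Z_{f,\phi}|$.
This function is $1$-Lipschitz and does not depend on the sampler.
Hoeffding's inequality, applied to all $5J$ pairs under $\nu_n$ and to $(f_\ast,\phi_\ast)$ under $\rho_N$, gives
\begin{align}\label{Eq:Hoeff}
\nu_n\big(Z \ge \tfrac\delta3\big) \le 10J\,e^{-B\delta^2/18}, \qquad \rho_N\big(Z \le \tfrac{2\delta}3\big) \le e^{-B\delta^2/18}.
\end{align}
If $\Lambda^2N^p \le \sqrt n/\log^C n$ with $C$ large, then $B\delta^2 \ge 18\log n$.
The event $\{Z < \delta/3\}$ then shows that $\TV(\rho_N,\nu_n) \ge 1 - (10J+1)/n \ge 0.9$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{Thm:Adapt} (Adaptive rules)}
\label{App:Adapt}

Let $p = 1$ in the first case and $p = 2$ in the second, so that $N^{2p+1} \le n/\log^C n$.
Take $\delta$ from~\eqref{Eq:delta} with $\Lambda = 5$.
For large $C$ and $n$, we have $B\delta^2/18 \ge 12N\log n$ and $\delta \ge n^{-1/2}$.

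Round each $a_t$ and each $\sqrt{2b_t}$ down to a multiple of $n^{-5}$.
Let $x_N'$ be the output of the rounded schedule with the same noise.
There are at most $n^{11N}$ rounded schedules.
Each is a splitting sampler with sensitivity at most $5$ by Example~\ref{Ex:Stable}, and each is one-sided in the first case.
Run all of them on the same noise.
By~\eqref{Eq:Hoeff} and a union bound, with probability at least $1 - 1/n$ every output has $Z > 2\delta/3$.
On this event $Z(x_N') > 2\delta/3$, however the schedule was chosen.

It remains to bound the effect of rounding.
Each allowed step is $1$-Lipschitz and fixes the origin.
So the input $y_t$ of $T_t$ has $\|y_t\| \le \sqrt2\,S$, where $S = \sum_t\|z_t\|$.
For both types of step, the derivative of $T_t(y)$ with respect to $a_t$ has norm at most $L\|y\|$.
Adding the errors of all rounds gives
$$\|x_N - x_N'\| \le n^{-5}\big(\sqrt2\,LN + 1\big)S \le 3Nn^{-5}S.$$
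Since $\E[S] \le N\sqrt n$ and $N \le n$, Markov's inequality shows that this exceeds $\delta/3$ with probability at most $9n^{-2}$.
Therefore $\Prob(Z(x_N) < \delta/3) \le n^{-1} + 9n^{-2}$, while $\nu_n(Z < \delta/3) \ge 1 - 10J/n$.
\hfill$\square$

\section{Details for~$\S\ref{Sec:Resp}$}

\subsection{Proof of Lemma~\ref{Lem:Pin} (The four numbers)}
\label{App:Pin}

We write $A \lesssim A'$ for $A \le Cm^CA'$, and we set $\delta' = \delta_m + 2^{-m}$.
The symbols $\partial_1,\partial_2$ denote derivatives in $\theta_1,\theta_2$ at $\theta = 0$.

The standard Gaussian belongs to $\F_{m,\Lambda}$, and on it the output is $\N(0,\sigma^2I)$.
Testing with $\cos x^{(1)}$ gives $|e^{-\sigma^2/2} - e^{-1/2}| \le \delta_m \le \frac1{10}$.
Hence
\begin{align}\label{Eq:sigma}
\tfrac12 \le \sigma \le \tfrac32, \qquad |\sigma-1| \le C\delta_m.
\end{align}

\subsubsection{Holomorphic dependence on the perturbation}

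Fix the frequencies and the noise.
Equation~\eqref{Eq:K} reads
\begin{align}\label{Eq:Fix}
X_i = G_i + \sum_j K_{ij}\big(\theta_1\,\xi\sin\langle\xi,X_j\rangle + \theta_2\,\eta\sin\langle\eta,X_j\rangle\big).
\end{align}
Allow complex $\theta_1,\theta_2$ of modulus at most $\frac1{20\Lambda}$, and extend the inner product bilinearly to $\mathbb C^2$.
On the convex set $\{\max_i\|X_i - G_i\| \le \frac12\}$, the arguments of the sines have imaginary part of modulus at most $1$.
So their sines and cosines have modulus at most $2$.
The right side of~\eqref{Eq:Fix} therefore lies within $\frac{4\sqrt2}{20} < \frac12$ of $G_i$, and it is $\frac25$-Lipschitz in the maximum norm.
The Picard iterates converge uniformly.
Hence $X_0$ is holomorphic in $\theta$, and $\|X_0 - G_0\| \le \frac12$.
For real $\theta$, the contraction is global on $(\R^2)^{Q+1}$, so this is the only real solution.

Let $h$ be one of the four monomials used in $\Phi_m$.
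By the above and~\eqref{Eq:sigma}, $\E[h(X_0)]$ is holomorphic and bounded by $C$ on this polydisc, and we may differentiate under the expectation.
The same holds for
$$\E_\nu[h] = \frac{\E[h(z)e^{-g(z)}]}{\E[e^{-g(z)}]}, \qquad z \sim \N(0,I),$$
because $|g| \le \frac1{10}$ keeps the denominator away from zero.

For real $\theta$, the output is within $\frac12$ of a Gaussian with $\sigma \le \frac32$, and the density of $\nu$ is at most $e^{1/5}$ times the standard Gaussian density.
So replacing $h$ by $h\circ\Pi$ changes either expectation by at most $C2^{-m}$.
Therefore
\begin{align}\label{Eq:Mom}
\big|\E[h(X_0)] - \E_\nu[h]\big| \lesssim \delta' \qquad \text{for all } f \in \F_{m,\Lambda}.
\end{align}

\subsubsection{The response of the sampler}

Let $U_i = \langle\xi,G_i\rangle$ and $V_j = \langle\eta,G_j\rangle$.
Differentiating~\eqref{Eq:Fix} gives
\begin{align*}
\partial_1X_0 &= \xi\sum_i k_i\sin U_i, \qquad\qquad \partial_2X_0 = \eta\sum_j k_j\sin V_j, \\
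\partial_1\partial_2X_0 &= w\,\xi\sum_{i,j}k_iK_{ij}\cos U_i\sin V_j + w\,\eta\sum_{i,j}k_jK_{ji}\sin U_i\cos V_j.
\end{align*}

We begin with the first order.
Recall that $\xi = (\sqrt u,0)$.
For a polynomial $P$, the Gaussian shift formula gives $\E[P(G_0^{(1)})e^{\mathrm iU_i}] = e^{-uc_{ii}/2}\,\E[P(G_0^{(1)} + \mathrm i\sqrt u\,c_i)]$.
Hence
\begin{align}\label{Eq:First}
\partial_1\E\big[(X_0^{(1)})^2\big] = 2uS_1(u), \qquad \partial_1\E\big[(X_0^{(1)})^4\big] = 12\sigma^2uS_1(u) - 4u^2S_3(u),
\end{align}
where $S_l(u) = \sum_i k_i\,c_i^l\,e^{-uc_{ii}/2}$.

For the second order, define
\begin{align*}
\ch_{ij} &= \E[\cos U_i\cos V_j] = e^{-(uc_{ii}+vc_{jj})/2}\cosh(wc_{ij}), \\
\sh_{ij} &= \E[\sin U_i\sin V_j] = e^{-(uc_{ii}+vc_{jj})/2}\sinh(wc_{ij}).
\end{align*}
Gaussian integration by parts gives
\begin{align*}
\E[G_0\cos U_i\sin V_j] &= -c_i\,\sh_{ij}\,\xi + c_j\,\ch_{ij}\,\eta, \\
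\E[G_0\sin U_i\cos V_j] &= c_i\,\ch_{ij}\,\xi - c_j\,\sh_{ij}\,\eta.
\end{align*}
By the product rule,
\begin{align}\label{Eq:Second}
\partial_1\partial_2\E[X_0X_0^\top] = E_1\,\xi\xi^\top + E_2\,\eta\eta^\top + E_3\,(\xi\eta^\top + \eta\xi^\top),
\end{align}
where $E_1,E_2,E_3$ are the following entire functions of $(u,v,w)$:
\begin{align*}
E_1 &= -2w\sum_{i,j}k_iK_{ij}\,c_i\,\sh_{ij}, \qquad\qquad E_2 = -2w\sum_{i,j}k_jK_{ji}\,c_j\,\sh_{ij}, \\
E_3 &= \sum_{i,j}k_ik_j\,\sh_{ij} + w\sum_{i,j}\big(k_iK_{ij}\,c_j + k_jK_{ji}\,c_i\big)\,\ch_{ij}.
\end{align*}

We now differentiate at $(u,v,w) = (1,1,0)$.
At $w = 0$ we have $\partial_w^4[w\sinh(wc)] = 4c^3$, $\partial_w^3\sinh(wc) = c^3$, and $\partial_w^3[w\cosh(wc)] = 3c^2$.
Directly from the definitions,
\begin{align}\label{Eq:Read1}
4\sqrt e\,S_1''(1) = \sigma\ell_1, \qquad -2\sqrt e\,S_3'(1) = \sigma^3\ell_3, \qquad \frac e4\,\partial_v\partial_w^4E_1 = D.
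\end{align}
For $E_3$, the two halves of the second sum contribute equally, and we obtain
\begin{align}\label{Eq:Read2}
4e\,\partial_u\partial_v\partial_w^3E_3 \,=\, M + 6\sum_{i,j}k_iK_{ij}\,(c_{ii}c_j)\,c_{jj}\,c_{ij}^2\,\tau_i\tau_j \,=\, M + 6D.
\end{align}
The last equality is Lemma~\ref{Lem:Markov}.

\subsubsection{The response of the target}

Let $z \sim \N(0,I)$, and let $\bar g_1,\bar g_2$ be $\cos\langle\xi,z\rangle$ and $\cos\langle\eta,z\rangle$ minus their means.
Derivatives of $\E_\nu[h]$ in $\theta$ are joint cumulants, up to sign.
Thus $\partial_1\E_\nu[h] = -\E[h(z)\bar g_1]$, which gives
$$\partial_1\E_\nu\big[(x^{(1)})^2\big] = ue^{-u/2}, \qquad \partial_1\E_\nu\big[(x^{(1)})^4\big] = (6u-u^2)e^{-u/2}.$$
Similarly,
$$\partial_1\partial_2\E_\nu[xx^\top] = \E\big[(zz^\top - I)\,\bar g_1\bar g_2\big] = \E\big[\nabla^2(\bar g_1\bar g_2)\big].$$
So the target satisfies~\eqref{Eq:First} and~\eqref{Eq:Second} with $\sigma = 1$ and with the functions
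\begin{align*}
S_1^\ast &= \tfrac12e^{-u/2}, & E_1^\ast = E_2^\ast &= -e^{-(u+v)/2}(\cosh w - 1), \\
S_3^\ast &= \tfrac14e^{-u/2}, & E_3^\ast &= e^{-(u+v)/2}\sinh w.
\end{align*}
Applied to these functions, the four derivatives in~\eqref{Eq:Read1} and~\eqref{Eq:Read2} take the values
\begin{align}\label{Eq:Values}
\tfrac12, \qquad \tfrac14, \qquad \tfrac18, \qquad 1.
\end{align}

\subsubsection{From values to derivatives}

We use a standard interpolation estimate.

\begin{lemma}\label{Lem:Interp}
Let $\Psi$ be holomorphic and bounded by $H$ on the unit polydisc in $\mathbb C^d$, where $d \le 3$.
Every partial derivative of $\Psi$ at $0$ of order at most $5$ has modulus $\lesssim \max_{\Gamma_m^d}|\Psi| + 2^{-m}H$.
\end{lemma}
\begin{proof}
First let $d = 1$, and let $P$ be the Taylor polynomial of $\Psi$ of degree $m-1 \ge 5$.
By Cauchy's estimate, $|\Psi-P| \le 2^{1-m}H$ on $[-\frac12,\frac12]$.
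Expand $P(s) = \sum_{l<m}p_l\,\mathsf T_l(2s)$ in Chebyshev polynomials.
Discrete orthogonality gives $|p_l| \le 2\max_{\Gamma_m}|P|$.
Chebyshev's differential equation gives $\mathsf T_l^{(r+2)}(0) = -(l^2-r^2)\,\mathsf T_l^{(r)}(0)$, and hence $|\mathsf T_l^{(r)}(0)| \le m^r$.
So for $0 \le r \le 5$,
$$|\Psi^{(r)}(0)| = |P^{(r)}(0)| \le (2m)^{r+1}\Big(\max_{\Gamma_m}|\Psi| + 2^{1-m}H\Big).$$
For $d > 1$, apply this in one variable at a time.
By Cauchy's estimate, the intermediate derivatives are bounded by $5!\,H$ in the remaining variables.
\end{proof}

Apply Lemma~\ref{Lem:Interp} to the difference in~\eqref{Eq:Mom}, as a function of $20\Lambda\theta$.
At every grid point $(u,v,w)$, the first-order responses of the sampler and the target then differ by $\lesssim \Lambda\delta'$, and the second-order responses differ by $\lesssim \Lambda^2\delta'$.

On the complex polydisc $|u-1|,|v-1|,|w| \le \frac14$, the inequality $2|c_{ij}| \le c_{ii}+c_{jj}$ gives
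$$|\ch_{ij}|,\;|\sh_{ij}| \le e^{-(c_{ii}+c_{jj})/4}.$$
Since $|c_i| \le \sigma\sqrt{c_{ii}}$, it follows that $|E_l| \le C\Lambda^2$ there, and likewise $|S_l| \le C\Lambda$.
These bounds hold however large the variances $c_{ii}$ are.

At a grid point, the Gram matrix of $\xi$ and $\eta$ has eigenvalues in $[\frac34,\frac54]$.
So $E_1,E_2,E_3$ are bounded linear functions of the matrix in~\eqref{Eq:Second}.
Using also~\eqref{Eq:First} and~\eqref{Eq:sigma}, we obtain at every grid point
$$|S_1-S_1^\ast| + |S_3-S_3^\ast| + |E_1-E_1^\ast| + |E_3-E_3^\ast| \lesssim \Lambda^2\delta'.$$
Apply Lemma~\ref{Lem:Interp} again, now in the variables $4(u-1)$, $4(v-1)$, and $4w$.
Comparing~\eqref{Eq:Read1} and~\eqref{Eq:Read2} with~\eqref{Eq:Values}, we find
$$\big|\sigma\ell_1 - \tfrac12\big| + \big|\sigma^3\ell_3 - \tfrac14\big| + \big|D - \tfrac18\big| + \big|M + 6D - 1\big| \lesssim \Lambda^2\delta'.$$
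Together with~\eqref{Eq:sigma}, this proves Lemma~\ref{Lem:Pin}.
\hfill$\square$

\subsection{Proof of Lemma~\ref{Lem:Gap} (The sum of squares)}
\label{App:Gap}

Call a stage $i$ {\em active} if $c_i \neq 0$.
For an active stage $c_{ii} > 0$, and we define
$$s_i = \frac{|c_i|}{\sigma\sqrt{c_{ii}}} \in (0,1], \qquad \omega_i = \sgn(c_i)\,\mu_i\,c_{ii}^{3/2}.$$
With sums over the active stages, we have
\begin{align}\label{Eq:Ell}
\ell_1 = \sum_i\omega_is_i, \qquad \ell_3 = \sum_i\omega_is_i^3.
\end{align}
The number $s_i$ is the absolute correlation between $G_i$ and $G_0$.
All the $G_i$ in one round are multiples of the same vector, so the $s_i$ take at most $N$ distinct values.

\subsubsection{General samplers}

We first discard the inactive stages.
Suppose $i$ is active and $j$ is not.
Depending on their order, Lemma~\ref{Lem:Markov} gives either $c_{ij}c_i = 0$ or $c_{jj}c_i = 0$, and in both cases $c_{ij} = 0$.
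So $M$ splits into a sum over active pairs and a sum over inactive pairs.
The latter is nonnegative, because $(c_{ij}^3)$ is positive semidefinite by the Schur product theorem.

Next, let $i$ and $j$ be active, with $j$ not in a later round than $i$.
Lemma~\ref{Lem:Markov} gives
$$\frac{c_{ij}}{\sqrt{c_{ii}c_{jj}}} = \sgn(c_ic_j)\,\frac{s_j}{s_i}.$$
The left side has modulus at most $1$, so $s_j \le s_i$.
Define the step function
$$F(s) = \sum_{i \text{ active}:\; s_i \ge s}\omega_i\,s_i^{-3}, \qquad 0 < s \le 1.$$
Then
$$M \,\ge\, \sum_{i,j \text{ active}}\omega_i\omega_j\,\frac{\min(s_i,s_j)^6}{s_i^3s_j^3} \,=\, \int_0^1 6s^5F(s)^2\,ds,$$
and~\eqref{Eq:Ell} becomes
$$\ell_1 = \int_0^1 4s^3F(s)\,ds, \qquad \ell_3 = \int_0^1 6s^5F(s)\,ds.$$
Let $F_\ast(s) = \frac12(s^{-2}-1)$, which satisfies $\int_0^1 6s^5F_\ast(s)^2\,ds = \frac14$.
Expanding the square, we conclude that
\begin{align}\label{Eq:SOS}
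M - \tfrac32\ell_1 + \ell_3 + \tfrac14 \,\ge\, \int_0^1 6s^5\big(F(s) - F_\ast(s)\big)^2\,ds.
\end{align}

The jumps of $F$ divide $[\frac12,1]$ into at most $N+1$ intervals.
On such an interval $A$, the function $F$ is constant and $F_\ast' = -s^{-3} \le -1$.
Therefore
$$\int_A (F-F_\ast)^2 \,\ge\, \frac1{2|A|}\int_A\!\int_A\big(F_\ast(s)-F_\ast(s')\big)^2\,ds\,ds' \,\ge\, \frac{|A|^3}{12}.$$
By convexity, $\sum_A|A|^3 \ge \frac1{8(N+1)^2}$.
Since $6s^5 \ge \frac3{16}$ on $[\frac12,1]$, the right side of~\eqref{Eq:SOS} is at least $\frac1{512(N+1)^2}$.
This proves~\eqref{Eq:Gap2}.

\subsubsection{One-sided samplers}

Now stage $i$ is the only stage of round $i$.
Let $a_i$ be its step size.
The entries of $K$ that can be nonzero, and the factor $P_i$ that carries $G_i$ to the output, are
\begin{align*}
&\text{forward:} & K_{ij} &= a_j\prod_{j<t<i}(1-a_t) \quad (j<i), & P_i &= \prod_{t\ge i}(1-a_t), \\
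&\text{backward:} & K_{ij} &= a_j\prod_{j\le t\le i}(1+a_t)^{-1} \quad (j\le i), & P_i &= \prod_{t>i}(1+a_t)^{-1}.
\end{align*}
In both cases $c_i = P_ic_{ii}$, and $k_j = P_iK_{ij}$ for the listed values of $j$.
Hence $K_{ij}c_i = k_jc_{ii}$ for those $j$.
So $D$ is the sum of $\mu_i\mu_jc_{ij}^3$ over $j<i$ in the forward case, and over $j \le i$ in the backward case.
Thus $2D$ either omits the diagonal of $M$ or counts it twice, and
$$|M-2D| \,=\, \sum_i\mu_i^2c_{ii}^3 \,\ge\, \sum_{i \text{ active}}\omega_i^2 \,\ge\, \frac{\ell_1^2}{N}.$$
The last step uses~\eqref{Eq:Ell}, the bound $s_i \le 1$, and the Cauchy--Schwarz inequality.
This proves~\eqref{Eq:Gap1}.
\hfill$\square$

\end{document}
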